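# A Dichotomy for Combinatorial Multi-Armed Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit with full-bandit feedback, an agent chooses $K$ out of $m$ arms and observes only a noisy value of a known reward function of their means. Merlis and Mannor (2020) characterized the regret of general reward functions under semi-bandit feedback and left this variant open. We determine exactly which smooth, strictly monotone rewards keep the semi-bandit dependence on $m$ over all action sets. The problem-dependent regret is $\Theta(m\ln T/\Delta)$ if and only if the level sets of the reward are additive. For every other such reward with $K\ge4$, it is $\Omega(m^2\ln T/\Delta)$, and the problem-independent regret is $\Omega(m\sqrt T)$. One differential identity decides between the two cases. For polynomial rewards, we prove the dichotomy in both regimes. We also show that a generic strictly monotone $C^1$ reward has regret $\Theta(m^{K-1}\ln T/\Delta)$, which is the worst possible rate in this class.

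**Keywords:** Combinatorial Multi-Armed Bandits, Full-Bandit Feedback, Lower Bounds, Implicit Additivity

## 1 Introduction

In a Combinatorial Multi-Armed Bandit (CMAB), each action is a set of $K$ arms, and its expected reward is a known function of their unknown means. The allowed sets may be paths, matchings or any other family. Under semi-bandit feedback, the agent observes every arm that it selects. Under full-bandit feedback, it observes one number, such as the revenue of a bundle or the success of a campaign.

The first setting is well understood. For every smooth monotone reward, the worst-case regret over action sets is of order $m\ln T/\Delta$, where $m$ is the number of arms and $\Delta$ is the minimal gap. Up to logarithmic factors, the reward enters only through its Gini-weighted smoothness (Merlis and Mannor, 2019, 2020). The second of these papers ends by asking for bounds for general rewards under full-bandit feedback. There, the linear dependence on $m$ is known for linear and generalized linear rewards. For other smooth monotone rewards, it has been unclear where the answer lies between the number of parameters, $m$, and the number of possible actions, roughly $m^K$.

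The question matters for two reasons: (i) it determines when feedback on individual arms is worth collecting; (ii) it determines how far the guarantees of generalized linear bandits can be extended.

We show that the answer depends on the shape of the level sets of the reward. Call $r$ *implicitly additive* if each level set $\{r=\theta\}$ has an equation $\sum_i\phi(x_i,\theta)=0$. These are exactly the smooth, strictly monotone rewards whose problem-dependent regret is linear in $m$. For all others, it is at least quadratic when $K\ge4$ (**Theorem 1**). For polynomial rewards, the problem-independent regret jumps in the same way, from $\tilde\Theta(\sqrt{mT})$ to $\Omega(m\sqrt T)$ (**Theorem 2**). Among expectations of functions of independent Bernoulli arms, only the linear reward and rewards of the probabilistic maximum coverage (PMC) form avoid this jump (**Corollary 1**). Finally, we obtain the tight rates $m^d$ for interactions of degree $d\le\sqrt K$ (**Theorem 3**) and $m^{K-1}$ for generic rewards (**Theorem 4**). Both occur arbitrarily close to the linear reward.

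## 2 Related Work

The closest work is that of Merlis and Mannor (2020). We adopt their question, which fixes an index-invariant reward and seeks the worst action set for it. Their $I$-disjoint action sets are the case $d=1$ of the construction in Lemma 3. The corresponding upper bounds are due to Merlis and Mannor (2019) and were sharpened by Liu et al. (2022).

With full-bandit feedback and fixed $K$, regret $\tilde O(\sqrt{mT})$ is known for linear rewards (Bubeck et al., 2012; Rejwan and Mansour, 2020). Generalized linear rewards were studied by Filippi et al. (2010) and Li et al. (2017). Agarwal et al. (2021) obtain the same rate for a class of nonlinear monotone rewards when *every* $K$-set is an action. Our results show that this does not extend to arbitrary action sets. Han et al. (2021) classify the *adversarial* regret of rewards $g(\sum_i x_i)$ by the degree of $g$. Their lower bounds use correlated values that change between rounds, whereas our parameters are fixed. Table 1 summarizes our bounds.

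Several of our tools come from elsewhere. Our stars are a local, one-sided variant of the star number (Hanneke and Yang, 2015), whose real-valued version Foster et al. (2021) use to bound the regret of structured bandits. They are also an analogue of non-redundant constraint satisfaction instances (Brakensiek and Guruswami, 2025). Product and triangle constructions like ours appear in that literature. For finite-domain constraints, every rational exponent of at least one occurs, and characterizing the linear case is open (Brakensiek et al., 2025). The gap that we find has no counterpart there.

The principle that closure conditions force additive structure is classical in web geometry (Blaschke and Bol, 1938) and utility theory (Debreu, 1960). Implicit additivity comes from economics (Hanoch, 1975; Blackorby et al., 1991), and the polynomial case is in the spirit of Elekes and Rónyai (2000). We prove the versions that we need. Our contribution is that this structure determines the regret.

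**Table 1:** Regret over worst-case action sets. Constants may depend on the reward. In the first three rows, the reward is smooth and strictly monotone.

| Reward | Coefficient of $\ln T/\Delta$ | Problem-independent, large $T$ |
|---|---|---|
| Implicitly additive | $\Theta(m)$ | $\tilde\Theta(\sqrt{mT})$ if polynomial and $K\ge4$ |
| Any other, $K=3$ | $\Omega(m^{3/2})$ | $\Omega(m^{3/4}\sqrt T)$ |
| Any other, $K\ge4$ | $\Omega(m^2)$ | $\Omega(m\sqrt T)$ |
| Bernoulli reward of degree $d\le\sqrt K$ | $\Theta(m^d)$ | $\tilde\Theta(\sqrt{m^dT})$ |
| Generic strictly monotone $C^1$ | $\Theta(m^{K-1})$ | not studied |

## 3 Preliminaries and Notations

Let $[n]=\{1,\dots,n\}$. Subscripts on a function of several variables denote partial derivatives, so that $r_i=\partial r/\partial x_i$ and $r_{ij}=\partial^2r/\partial x_i\partial x_j$.

**Definition 1.** A *reward function* is a continuous, nonconstant function $r:[0,1]^K\to\mathbb R$ that is invariant under permutations of its arguments. It is *strictly monotone* if it is $C^1$ and $r_i>0$ on the closed cube. It is *smooth* if it extends to a $C^\infty$ function on a neighborhood of the cube.

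The agent knows $r$ and an action set $\mathcal S\subseteq\binom{[m]}K$, but not the means $\mu\in[0,1]^m$. Write $f_\mu(S)=r(\mu_S)$. At round $t$, the agent chooses $S_t\in\mathcal S$ and observes $f_\mu(S_t)$ plus independent standard Gaussian noise. The gap of an action is $\Delta_S=\max_{S'}f_\mu(S')-f_\mu(S)$, and $\Delta$ is the smallest positive gap. The expected regret is $R(T)=\sum_S\Delta_S\,\mathbb E[N_S(T)]$, where $N_S(T)$ counts the plays of $S$.

A strategy for $\mathcal S$ is *consistent* if $R(T)=o(T^\alpha)$ for every $\mu$ and every $\alpha>0$. We study

$$
D_r(m)=\lim_{\delta\downarrow0}\ \sup_{\mathcal S,\mu:\ \Delta\le\delta}\ \inf_{\psi\text{ consistent}}\ \limsup_{T\to\infty}\frac{\Delta\,R(T)}{\ln T},
\qquad
V_r(m,T)=\max_{\mathcal S}\inf_\psi\sup_\mu R(T).
$$

Thus $D_r(m)$ is the worst-case coefficient of $\ln T/\Delta$ for small gaps, and $V_r(m,T)$ is the problem-independent regret. Unless they are called universal, constants may depend on $r$, and hence on $K$, but not on $m$, $T$ or the instance.

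Our lower bounds rest on the following inequality, where $\mathrm{kl}$ is the Bernoulli KL divergence.

**Lemma 1** (Garivier et al., 2019). *For every strategy, all $\mu,\mu'$, and every $[0,1]$-valued function $\xi$ of the history up to time $T$,*

$$
\tfrac12\sum_S\mathbb E_\mu[N_S(T)]\,\big(f_\mu(S)-f_{\mu'}(S)\big)^2\ \ge\ \mathrm{kl}\big(\mathbb E_\mu\xi,\mathbb E_{\mu'}\xi\big).
$$

The noise enters the lower bounds only through this lemma. Up to constants, they therefore also hold for Bernoulli feedback when $r$ takes values in $(0,1)$.

### 3.1 Additive Structure

**Definition 2.** Let $r$ be smooth and strictly monotone.

1. It is *generalized linear* if $G(r(x))=\sum_i\phi(x_i)$, where $G$ and $\phi$ are smooth and have positive derivatives on the range of $r$ and on $[0,1]$, respectively.
2. It is *implicitly additive* if there is a smooth function $\phi(u,\theta)$ on $\mathbb R^2$, with $\partial_u\phi>0$ on $[0,1]\times r([0,1]^K)$, such that

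$$
\sum_{i=1}^K\phi\big(x_i,r(x)\big)=0\qquad\text{for all }x\in[0,1]^K.\tag{1}
$$

Generalized linear rewards satisfy (1) with $\phi(u)-G(\theta)/K$. The second class is larger. For example, it contains the weighted average $\sum_ix_i(2+x_i)/\sum_i(2+x_i)$, for which $\phi(u,\theta)=(2+u)(u-\theta)$.

For $K\ge4$, membership can be checked by differentiation. Define

$$
\kappa=r_2r_4\,r_{13}-r_2r_3\,r_{14}-r_1r_4\,r_{23}+r_1r_3\,r_{24}.\tag{2}
$$

This is the Hessian of $r$ evaluated on two directions tangent to the level set. One trades arm 1 against arm 2, and the other trades arm 3 against arm 4.

**Proposition 1.** *Let $r$ be smooth and strictly monotone, with $K\ge4$. Then $r$ is implicitly additive if and only if $\kappa\equiv0$. If $r$ is a polynomial, this is also equivalent to being generalized linear.*

The proof is in Appendix B.

## 4 Problem-Dependent Bounds

We first reduce $D_r(m)$ to a combinatorial quantity and then evaluate it. The quantity counts nearly tied actions, each of which can be improved while the others barely change.

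**Definition 3.** A *star* of size $s$ and height $\rho>0$ consists of actions $S_1,\dots,S_s\in\binom{[m]}K$, a level $\theta$, and vectors $\mu,\mu^1,\dots,\mu^s\in[0,1]^m$. Writing $f_k=r(\mu_{S_k})$ and $E_{jk}=r(\mu^j_{S_k})-f_k$, we require for every $k$ that

$$
|f_k-\theta|\le\rho/4,\qquad\rho\le E_{kk}\le2\rho,\qquad\sum_{j\ne k}E_{jk}^2\le\rho^2/2.
$$

The star is *exact* if $f_k=\theta$ for all $k$ and $E$ is $\rho$ times the identity. Let $s_r(m)$ be the largest size for which stars of arbitrarily small height exist.

The last two conditions force the actions to be distinct, so every star has size at most $\binom mK$.

**Lemma 2.** *Let $r$ be a reward function and let $m\ge2K$.*

*(a) For a universal constant $C_0$, we have $s_r(m-K)/36\le D_r(m)\le C_0\,s_r(m)$.*

*(b) If exact stars of size $s\ge2$ exist for all heights $\rho\le\rho_0$, then $V_r(m,T)\ge\sqrt{sT}/8$ for all $T\ge s/(4\rho_0^2)$.*

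The proof is in Appendix A. The lower bound in (a) also holds with $\liminf$ in place of $\limsup$. The upper bound uses a single strategy for all $\mu$.

We need one tool for building stars and one for excluding them. A *needle* of order $d$, width $b$ and height $\rho$ consists of a point $x\in[0,1]^K$, $d$ disjoint blocks of $b$ coordinates, and new values for each block. Giving all $d$ blocks their new values must raise $r$ by $\rho$. Doing so for any smaller collection of blocks must leave $r$ unchanged.

**Lemma 3.** *Such a needle yields an exact star of height $\rho$ and size $n^d$ on $m$ arms, where $n=1+\lfloor(m-K)/(bd)\rfloor$.*

**Proof.** Take $n$ copies of each block and one arm for each remaining coordinate. This uses $K+(n-1)bd\le m$ arms. An action contains one copy of every block and all the remaining arms. Under $\mu$, each arm has the corresponding value of $x$. Under $\mu^j$, the $d$ copies in $S_j$ receive their new values. Every other action contains fewer than $d$ of these copies. ∎

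**Lemma 4.** *Consider stars of a fixed size $s$ with heights $\rho\to0$. Suppose that each has weights $w_{jk}$ in a fixed interval $[a,b]\subset(0,\infty)$ and a matrix $M$ of rank at most $p$ such that $M_{jk}=w_{jk}E_{jk}+o(\rho)$. Then $s\le\frac92(b/a)^2p$.*

**Proof.** We have $\operatorname{tr}M\ge s(a-o(1))\rho$ and $\|M\|_F^2\le s(\frac92b^2+o(1))\rho^2$. The trace is at most the sum of the singular values, so $(\operatorname{tr}M)^2\le p\|M\|_F^2$. ∎

We can now state the dichotomy.

**Theorem 1.** *Let $r$ be smooth and strictly monotone, with $K\ge3$, and let $m\ge2K$.*

*(a) If $r$ is implicitly additive, then $D_r(m)=\Theta(m)$.*

*(b) If it is not and $K\ge4$, then $D_r(m)\ge(m-2K)^2/576$.*

*(c) If it is not and $K=3$, then $D_r(m)=\Omega(m^{3/2})$.*

The constant in (b) is universal. The strength of the nonlinearity affects only how small the gap must be. The proof also shows that (b) holds for every smooth reward with $\kappa\not\equiv0$, whether or not it is monotone.

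As an example, take $r(x)=\sum_ix_i+\varepsilon\sum_{i<j}x_ix_j$ with $\varepsilon>0$. For $K\ge4$, we have $\kappa=\varepsilon^3(x_1-x_2)(x_3-x_4)$, so (b) applies. Theorem 3 gives a matching upper bound, and hence the exponent in (b) cannot be improved. For $K=3$, the same reward falls under (a). Indeed, with $y_i=x_i+1/(2\varepsilon)$, its level sets are $y_1y_2+y_1y_3+y_2y_3=c$, or equivalently $\sum_i\arctan(y_i/\sqrt c)=\pi/2$.

**Proof.**

**Step 1:** *Implicitly additive rewards have small stars.*

Let $W(x)=-\sum_i\partial_\theta\phi(x_i,r(x))$. Differentiating (1) gives

$$
\partial_u\phi(x_i,r(x))=W(x)\,r_i(x).\tag{3}
$$

By compactness, $W$ lies between two positive constants.

Consider a star of height $\rho$. Expanding (1) in the second argument of $\phi$, at $x=\mu^j_{S_k}$, gives

$$
\sum_{i\in S_k}\phi(\mu_i^j,f_k)=W(\mu^j_{S_k})\,E_{jk}+O(\rho^2).
$$

Expanding the same sum around $\theta$ gives

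$$
\sum_{i\in S_k}\phi(\mu_i^j,f_k)=\sum_{i=1}^m\mathbf 1\{i\in S_k\}\Big[\phi(\mu_i^j,\theta)+(f_k-\theta)\,\partial_\theta\phi(\mu_i^j,\theta)\Big]+O(\rho^2).
$$

As a matrix in $(j,k)$, the last sum has rank at most $2m$. Lemmas 4 and 2 yield $D_r(m)=O(m)$.

Conversely, increasing one coordinate of an interior point gives needles of order one, width one and every small height. Lemmas 3 and 2 yield $D_r(m)=\Omega(m)$, which proves (a).

**Step 2:** *Non-additivity creates needles of order two.*

Let $K\ge4$. By Proposition 1, there is an interior point $x$ with $\kappa(x)\ne0$. By (2), the vectors $(r_2,-r_1)$ and $(r_4,-r_3)$ are nonzero at $x$.

The implicit function theorem gives a curve $\alpha(\sigma)$ through $(x_1,x_2)$, with initial velocity $(r_2,-r_1)$, along which $r$ is constant when the other coordinates are fixed. Likewise, it gives a curve $\beta(\tau)$ through $(x_3,x_4)$ with initial velocity $(r_4,-r_3)$. Put

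$$
F(\sigma,\tau)=r\big(\alpha(\sigma),\beta(\tau),x_5,\dots,x_K\big)-r(x).
$$

This function vanishes on both axes, and its mixed derivative at the origin is $\kappa(x)$. Hence $F(\sigma,\tau)=\sigma\tau(\kappa(x)+o(1))$. Choosing the sign of $\sigma\tau$, we see that $F$ takes every sufficiently small positive value.

Each such value is the height of a needle of order two and width two. Lemma 3 gives $s_r(m)\ge(m-K)^2/16$, and Lemma 2 proves (b).

**Step 3:** *A triangle construction for $K=3$.*

Near an interior point $x$, write the level set through $x$ as a graph $x_1=Z(x_2,x_3)$, and put $\Lambda(x)=-Z_{23}/(Z_2Z_3)$. By Lemma 6 in Appendix B, there are interior points $x,\tilde x$ with

$$
x_1=\tilde x_1,\qquad r(x)=r(\tilde x)=\theta,\qquad\Lambda(x)\ne\Lambda(\tilde x).
$$

Define $a(\sigma)$ and $b(\tau)$ by $Z(a(\sigma),x_3)=x_1+\sigma$ and $Z(x_2,b(\tau))=x_1+\tau$. Let $\zeta(\sigma,\tau)=Z(a(\sigma),b(\tau))$, and define $\tilde a,\tilde b,\tilde\zeta$ from $\tilde x$ in the same way.

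The functions $\zeta$ and $\tilde\zeta$ agree on both axes. Their mixed derivatives at the origin are $-\Lambda(x)$ and $-\Lambda(\tilde x)$. Since $r_1>0$, it follows as in Step 2 that

$$
\rho=r\big(\zeta(\sigma,\tau),\tilde a(\sigma),\tilde b(\tau)\big)-\theta
$$

takes every sufficiently small positive value.

Take $3n^2$ arms $P_{ik},Q_{ij},R_{jk}$ and the $n^3$ actions $\{P_{ik},Q_{ij},R_{jk}\}$, where $i,j,k\in[n]$. Under $\mu$, the three types of arms have means $x_1,x_2,x_3$. For a target $(i^*,j^*,k^*)$, put $\sigma_i=\sigma\mathbf 1\{i=i^*\}$ and $\tau_k=\tau\mathbf 1\{k=k^*\}$, and assign the means

$$
P_{ik}\mapsto\zeta(\sigma_i,\tau_k),\qquad
(Q_{ij},R_{jk})\mapsto\begin{cases}(a(\sigma_i),b(\tau_k))&j\ne j^*,\\(\tilde a(\sigma_i),\tilde b(\tau_k))&j=j^*.\end{cases}
$$

An action has reward $\theta$ if $j\ne j^*$ or $\sigma_i\tau_k=0$. The only remaining action is the target, whose reward is $\theta+\rho$. We thus have exact stars of size $\lfloor\sqrt{m/3}\rfloor^3$ and every small height. Lemma 2 proves (c). ∎

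## 5 Problem-Independent Bounds

The stars constructed above are exact and exist at every small height, so they also give problem-independent lower bounds. For upper bounds, we use a variant of phased elimination (Lattimore and Szepesvári, 2020, Chapter 22), which is analyzed in Appendix C.

**Lemma 5.** *Suppose that $G(f_\mu(S))=\langle v_S,u_\mu\rangle$ for known vectors $v_S\in\mathbb R^p$, where $G$ is smooth with positive derivative on the range of $r$. Then, for $T\ge2$,*

$$
V_r(m,T)=O\big(\sqrt{pT\ln(mT)}+p^3\ln T\big).
$$

**Theorem 2.** *Let $r$ be a strictly monotone polynomial reward with $K\ge4$. There is a constant $C_r$ such that the following holds for all $m\ge2K$ and $T\ge C_rm^2$.*

*(a) If $r$ is generalized linear, then*

$$
\tfrac18\sqrt{(m-K)T}\le V_r(m,T)\le C_r\big(\sqrt{mT\ln(mT)}+m^3\ln T\big).
$$

*(b) Otherwise, $V_r(m,T)\ge\frac1{32}(m-K)\sqrt T$.*

*The bound in (b) holds for every smooth reward with $\kappa\not\equiv0$.*

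**Proof.** For the upper bound, apply Lemma 5 with the indicator vectors of the actions and $u_\mu=(\phi(\mu_i))_{i\le m}$. For the lower bound in (a), apply Lemma 2(b) to the stars of Step 1, which have size $m-K+1$.

In case (b), Proposition 1 gives $\kappa\not\equiv0$. Step 2 then gives exact stars of every small height and of size $n^2$, where $\max\{2,(m-K)/4\}\le n\le m$. Apply Lemma 2(b) again. ∎

For $K=3$, Step 3 similarly gives $V_r(m,T)=\Omega(m^{3/4}\sqrt T)$ for large $T$ under the assumptions of Theorem 1(c).

Many applications use $r(x)=\mathbb E\,g(X_1+\dots+X_K)$, with independent $X_i\sim\mathrm{Bernoulli}(x_i)$. We call these *Bernoulli rewards*. They are exactly the functions

$$
r(x)=\sum_{k=0}^Kc_k\,e_k(x),\tag{4}
$$

where $e_k$ is the $k$-th elementary symmetric polynomial and $c_k$ is the $k$-th forward difference of $g$ at zero. The *degree* of $r$ is the largest $k$ with $c_k\ne0$.

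**Corollary 1.** *Let $r$ be a strictly monotone Bernoulli reward with $K\ge4$. If, up to an additive constant and a positive factor,*

$$
r(x)=\sum_ix_i\qquad\text{or}\qquad r(x)=\frac1q\Big(1-\prod_i(1-qx_i)\Big)\quad\text{with }q<1,\ q\ne0,
$$

*then part (a) of Theorems 1 and 2 applies. Otherwise, part (b) of both theorems applies.*

For $0<q<1$, the second form is the single-item PMC reward with coverage probabilities in $[0,q]$. The two running examples of Merlis and Mannor (2020) are therefore essentially the only rewards in this class that keep their dependence on $m$.

**Proof.** Both forms are generalized linear. Conversely, if $r$ is generalized linear, then $r_1/r_2$ does not depend on $y=(x_3,\dots,x_K)$. Write $r=A+B(x_1+x_2)+Cx_1x_2$, where

$$
B=\sum_{k=0}^{K-2}c_{k+1}e_k(y)>0,\qquad C=\sum_{k=0}^{K-2}c_{k+2}e_k(y).
$$

At $x_1=0$, we have $r_1/r_2=1+x_2C/B$. Hence $C=-qB$ for a constant $q$, and $c_k=c_1(-q)^{k-1}$ for $k\ge1$. Strict monotonicity forces $c_1>0$ and $q<1$. Substituting into (4) gives the two forms. Proposition 1 shows that all other rewards fall under part (b) of both theorems. ∎

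## 6 Relations Between Smoothness and Regret

We now ask how large the regret can be beyond the quadratic threshold. For Bernoulli rewards of low degree, the degree gives the exact exponent.

**Theorem 3.** *Let $r$ be a Bernoulli reward of degree $d\ge1$, with $d^2\le K$. Then $D_r(m)=\Theta(m^d)$. Moreover, $V_r(m,T)=\tilde\Theta(\sqrt{m^dT})$ for $T\ge C_rm^{5d}$.*

No monotonicity is needed here. The rate equals the adversarial rate of Han et al. (2021) for a link of degree $d$. On a suitable action set, independent stationary arms are thus as hard as their adversary.

Next, let $\mathcal M$ be the set of strictly monotone rewards with the $C^1$ topology. It is an open subset of a Banach space. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal M$.

**Theorem 4.** *Let $K\ge2$. Every $r\in\mathcal M$ satisfies $D_r(m)=O(m^{K-1})$, and a generic $r\in\mathcal M$ satisfies $D_r(m)=\Theta(m^{K-1})$. The latter rate is also attained by smooth rewards that are arbitrarily close to the linear reward in any given $C^k$ norm.*

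For a generic reward, knowing the function thus saves only a factor of $m$ over treating all actions as unrelated. Furthermore, the Gini-weighted smoothness is continuous in the $C^1$ norm, while the exponent of $m$ jumps at the linear reward. No parameter with this continuity can describe the full-bandit regret.

Both theorems are proved in Appendix D.

## 7 Summary and Future Work

We characterized the smooth, strictly monotone rewards whose problem-dependent regret remains linear in the number of arms under full-bandit feedback. For $K\ge4$, every other such reward has at least quadratic regret. For polynomial rewards, the dichotomy also holds in the problem-independent regime. The following questions remain open.

**Problem-independent bounds for implicitly additive rewards:** We did not determine $V_r(m,T)$ for rewards that are implicitly additive but not generalized linear. Weighted averages are the simplest example.

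**Exact exponents:** Beyond Theorems 3 and 4, we do not know the exponent of a given non-additive reward. We also do not know whether $3/2$ is attained for $K=3$.

**Batch size and computation:** Our upper bounds treat $K$ as fixed, and our strategies may enumerate the action set. We have not addressed the optimal dependence on $K$ or efficient implementation.

## References

- M. Agarwal, V. Aggarwal, C. J. Quinn and A. K. Umrawal. DART: Adaptive accept reject for non-linear top-K subset identification. *AAAI*, 2021. arXiv:2011.07687.
- C. Blackorby, R. Davidson and W. Schworm. Implicit separability: characterisation and implications for consumer demands. *Journal of Economic Theory*, 1991.
- W. Blaschke and G. Bol. *Geometrie der Gewebe*. Springer, 1938.
- J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.
- J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist and M. Wahlström. The richness of CSP non-redundancy. arXiv:2507.07942, 2025.
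- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, 1960.
- G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *Journal of Combinatorial Theory A*, 2000.
- S. Filippi, O. Cappé, A. Garivier and C. Szepesvári. Parametric bandits: the generalized linear case. *NeurIPS*, 2010.
- D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
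- Y. Han, Y. Wang and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021. arXiv:2101.01301.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- G. Hanoch. Production and demand models with direct or indirect implicit additivity. *Econometrica*, 1975.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.
- X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022.
- N. Merlis and S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*, 2019.
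- N. Merlis and S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. *COLT*, 2020.
- I. Rejwan and Y. Mansour. Top-k combinatorial bandits with full-bandit feedback. *ALT*, 2020.
- A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.

## Appendix A. General Bounds in Terms of Stars

This appendix proves Lemma 2.

### A.1 Lower Bounds

For (a), take a star of size $s$ and height $\rho$ on $m-K$ arms. Since $f_1\le\theta+\rho/4$ and $f_1+E_{11}\ge\theta+3\rho/4$, the function $r$ attains the value $\theta+\rho/2$. Use the remaining $K$ arms to form an action $S_0$ with this reward in all the instances.

Under $\mu$, the action $S_0$ is optimal, and the other gaps lie in $[\rho/4,3\rho/4]$. Under each $\mu^j$, it is suboptimal. For a consistent strategy, $\xi=N_{S_0}(T)/T$ therefore satisfies $\mathbb E_\mu\xi\to1$ and $\mathbb E_{\mu^j}\xi=o(T^{\alpha-1})$ for all $\alpha>0$. Lemma 1 and the bound $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ give

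$$
\tfrac12\sum_{k=1}^s\mathbb E_\mu[N_{S_k}(T)]\,E_{jk}^2\ge(1-o(1))\ln T.
$$

Sum over $j$ and use $\sum_jE_{jk}^2\le9\rho^2/2$. The expected number of suboptimal plays is at least $(1-o(1))\,4s\ln T/(9\rho^2)$. As $\Delta\ge\rho/4$, we get $\liminf\Delta R(T)/\ln T\ge s/36$. Now let $\rho\to0$.

For (b), take an exact star of height $\rho=\frac12\sqrt{s/T}$ and use its actions as the action set. Some $j$ satisfies $\mathbb E_\mu N_{S_j}(T)\le T/s$. By Lemma 1 and Pinsker's inequality,

$$
\mathbb E_{\mu^j}[N_{S_j}(T)/T]\le\frac1s+\sqrt{\frac{T\rho^2}{4s}}\le\frac34.
$$

The regret under $\mu^j$ is therefore at least $\rho T/4=\sqrt{sT}/8$.

### A.2 Upper Bound

Fix $\mathcal S$. Let $N=|\mathcal S|$ and let $\mathcal F=\{f_\mu:\mu\in[0,1]^m\}$, a compact subset of $\mathbb R^{\mathcal S}$. For weights $\eta\ge0$, write $\|g\|_\eta^2=\sum_S\eta_Sg(S)^2$. For $A\subseteq\mathcal S$, let $\mathrm{Alt}(A)$ consist of the functions in $\mathcal F$ that have no maximizer in $A$.

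Let $f$ be the true reward vector and $A^*$ its set of maximizers. We may assume that $A^*\ne\mathcal S$. A *certificate* is a vector $\eta\ge0$ with $\|f'-f\|_\eta\ge1$ for all $f'\in\mathrm{Alt}(A^*)$. This is the feasibility condition of Graves and Lai (1997), up to scaling.

**Step 1:** *Small stars imply a cheap certificate.*

Choose $\rho_0>0$ such that every star of height below $\rho_0$ has size at most $s_r(m)$. Put $s(\rho)=s_r(m)\ge1$ for $\rho<\rho_0$, and $s(\rho)=\binom mK$ otherwise. For $\rho\in\{2^\ell\Delta/2:\ell\ge0\}$, define

$$
B_\rho=\{S:\Delta_S\le4\rho\},\qquad
P_\rho=\{(S,f')\in B_\rho\times\mathcal F:\ \rho\le f'(S)-f(S)\le2\rho\}.
$$

Suppose that $P_\rho\ne\emptyset$, and let $n=18s(\rho)$. We claim that some distribution $\pi_\rho$ on $B_\rho$ satisfies $\|f'-f\|_{\pi_\rho}^2\ge\rho^2/(4n)$ for all $(S,f')\in P_\rho$.

If not, the minimax theorem gives a distribution on $P_\rho$ under which $\mathbb E(f'(S)-f(S))^2\le\rho^2/(4n)$ for every fixed $S\in B_\rho$. Draw $n$ independent pairs $(S_j,f^j)$ from it. Then

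$$
\mathbb E\sum_k\sum_{j\ne k}\big(f^j(S_k)-f(S_k)\big)^2\le n\rho^2/4.
$$

For some outcome, at least $n/2$ of the inner sums are at most $\rho^2/2$. The corresponding values $f(S_k)$ lie in an interval of length $4\rho$, so at least $n/16$ of them lie in an interval of length $\rho/2$. These indices form a star of height $\rho$ and size greater than $s(\rho)$, a contradiction.

Fix $S^*\in A^*$ and set

$$
\eta^*=\frac4{\Delta^2}\mathbf 1_{S^*}+\sum_{\rho:\,P_\rho\ne\emptyset}\frac{72\,s(\rho)}{\rho^2}\,\pi_\rho.
$$

To see that this is a certificate, let $f'\in\mathrm{Alt}(A^*)$ have a maximizer $S$. If $|f'(S^*)-f(S^*)|\ge\Delta/2$, the first term suffices. Otherwise, $f'(S)-f(S)\ge\Delta_S-\Delta/2\ge\Delta_S/2$. Then $(S,f')$ belongs to some $P_\rho$, and the corresponding term suffices. The cost of the certificate is

$$
\sum_S\eta^*_S\Delta_S\le\sum_\rho\frac{288\,s(\rho)}\rho\le\frac{1152\,s_r(m)}\Delta+\frac{576}{\rho_0}\binom mK.\tag{5}
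$$

**Step 2:** *A strategy that pays for a certificate.*

We follow the explore-and-verify scheme of Lattimore and Szepesvári (2017). Recall that UCB on a finite set of Gaussian actions has regret $O(\ln T)$ relative to the best action in that set. In this step, asymptotic notation refers to $T\to\infty$ for a fixed instance.

Suppose first that $T$ is known, and put $\delta=(\ln T)^{-1/8}$.

1. Play each action $\lceil\sqrt{\ln T}\rceil$ times. Let $\hat f$ and $\hat\Delta_S$ be the empirical means and gaps, and let $\hat A=\{S:\hat\Delta_S\le2\delta\}$.
2. Let $\hat\eta$ minimize $\sum_S\eta_S\hat\Delta_S$ over $\eta\in[0,1/\delta]^{\mathcal S}$, subject to $\|f'-\hat f\|_\eta\ge1/2$ for all $f'\in\mathrm{Alt}(\hat A)$. If this is infeasible, run UCB on $\mathcal S$ until the end.
3. Play each $S$ another $1+\lfloor64\hat\eta_S\ln T\rfloor$ times, and let $\bar f$ be the means of these new samples. If $\|\bar f-\hat f\|_{\hat\eta}\le1/4$, run UCB on $\hat A$. Otherwise, run it on $\mathcal S$.

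Given the first stage, $64\ln T\cdot\|\bar f-f\|_{\hat\eta}^2$ is bounded by a $\chi^2_N$ variable. If $\hat A$ contains no optimal action, then $f\in\mathrm{Alt}(\hat A)$, and passing the test requires $\|\bar f-f\|_{\hat\eta}\ge1/4$. This has probability at most $\Pr(\chi_N^2\ge4\ln T)\le2^{N/2}/T$, so it contributes $O(1)$ regret.

Let $\mathcal G$ be the event $\|\hat f-f\|_\infty\le\delta$. Its complement has probability at most $2N\exp(-(\ln T)^{1/4}/2)$. The sampling in stage 3 takes $O(\delta^{-1}\ln T)$ rounds, so its expected cost outside $\mathcal G$ is $o(1)$.

On $\mathcal G$, every $\eta\in[0,1/\delta]^{\mathcal S}$ satisfies $\|\hat f-f\|_\eta\le\sqrt{N\delta}\to0$. For large $T$, we then have $\hat A=A^*$, and $\eta^*$ is feasible in stage 2. Since $|\hat\Delta_S-\Delta_S|\le2\delta$,

$$
\sum_S\hat\eta_S\Delta_S\le(1-2\delta/\Delta)^{-1}\sum_S\eta_S^*\hat\Delta_S=\sum_S\eta_S^*\Delta_S+o(1).
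$$

The test then passes with probability tending to one, after which no regret is incurred. In all remaining cases, UCB runs on a set containing an optimal action. These cases have probability $o(1)$ and contribute $o(\ln T)$.

Altogether, $R(T)\le(64\sum_S\eta^*_S\Delta_S+o(1))\ln T$. Restarting with horizons $2^{2^k}$ removes the knowledge of $T$ and loses a factor of at most four. The resulting strategy is consistent. Combining this with (5), multiplying by $\Delta$ and letting $\Delta\to0$ proves the upper bound. ∎

## Appendix B. Technical Lemmas

Throughout this appendix, $r$ is smooth and strictly monotone, and $K\ge3$. Let $L_\theta=\{x\in(0,1)^K:r(x)=\theta\}$.

Every nonempty $L_\theta$ is connected. Indeed, for $z\in(0,1)^K$, the broken line from $(0,\dots,0)$ through $z$ to $(1,\dots,1)$ meets $L_\theta$ exactly once. The meeting point depends continuously on $z$, so the open cube retracts onto $L_\theta$. The same argument applies to slices of $L_\theta$ in which some coordinates are fixed.

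Locally, the level set through $x$ is a graph $x_1=Z(x_2,\dots,x_K)$, with $Z_j=-r_j/r_1<0$. Define

$$
\Lambda(x)=-\frac{Z_{23}}{Z_2Z_3}.
$$

This is a smooth function on a neighborhood of the cube. On the cube, it is symmetric in $x_2$ and $x_3$.

**Lemma 6.** *If $\Lambda(x)$ depends only on $(x_1,r(x))$ in the open cube, then $r$ is implicitly additive.*

**Proof.** The map $(u,v)\mapsto(u,r(u,v,\dots,v))$ is a diffeomorphism from an open square containing $[0,1]^2$ onto its image. Transport $\Lambda(u,v,\dots,v)$ by this map, and multiply by a smooth cutoff that equals one on the image of $[0,1]^2$. This gives a smooth function $\lambda$ on $\mathbb R^2$.

For every interior $x$, some $v\in(0,1)$ satisfies $r(x_1,v,\dots,v)=r(x)$. The hypothesis therefore gives $\Lambda(x)=\lambda(x_1,r(x))$. Define

$$
\phi^0(u,\theta)=\int_0^u\exp\Big(\int_0^v\lambda(z,\theta)\,dz\Big)dv.
$$

Fix $\theta$ with $L_\theta\ne\emptyset$ and put $\varphi=\phi^0(\cdot,\theta)$. Then $\varphi'>0$ and $\varphi''=\lambda\varphi'$, so

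$$
\partial_2\partial_3\,\varphi(Z)=\varphi'(Z)\big(\lambda(Z,\theta)Z_2Z_3+Z_{23}\big)=0.
$$

In the coordinates $y_i=\varphi(x_i)$, the set $L_\theta$ becomes a connected, permutation-invariant hypersurface. Its local graphs $y_1=Y(y_2,\dots,y_K)$ satisfy $Y_{23}=0$. By symmetry, all mixed second derivatives vanish, whichever coordinate we solve for.

Now solve for $y_2=X(y_1,y_3,\dots,y_K)$. Differentiating $Y(X,y_3,\dots,y_K)=y_1$ in $y_1$ and then in $y_3$ gives

$$
(Y_{22}X_3+Y_{23})X_1+Y_2X_{13}=0.
$$

Since $Y_{23}=X_{13}=0$ and $X_1X_3\ne0$, we get $Y_{22}=0$. Likewise, every $Y_{jj}$ vanishes.

The hypersurface is thus locally flat, and by connectedness it is an open subset of a hyperplane. This hyperplane is permutation invariant and has a positive normal. Its equation is therefore $\sum_iy_i=c(\theta)$.

Finally, $c(r(v,\dots,v))=K\phi^0(v,r(v,\dots,v))$, and $v\mapsto r(v,\dots,v)$ has positive derivative. Hence $c$ extends smoothly to $\mathbb R$. The function $\phi=\phi^0-c/K$ satisfies (1) in the open cube, and by continuity in the closed cube. ∎

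**Proof of Proposition 1.** Put $h=r_1/r_2$, so that $\kappa=r_2^2\,(r_4h_3-r_3h_4)$.

*Implicit additivity implies $\kappa\equiv0$.* By (3), $h$ is a smooth function of $(x_1,x_2,r(x))$. Hence $r_4h_3=r_3h_4$.

*The converse.* Suppose that $\kappa\equiv0$. By symmetry, $r_jh_3=r_3h_j$ for all $j\ge4$. Thus $h$ has zero derivative along each slice of $L_\theta$ with $x_1,x_2$ fixed. These slices are connected, so $h=H(x_1,x_2)$ on $L_\theta$. The function $H$ is smooth because $x_1,\dots,x_{K-1}$ are local coordinates on $L_\theta$.

Differentiating $Z_2=-1/H(Z,x_2)$ in $x_3$ gives $\Lambda=H_1/H$. On $L_\theta$, the function $\Lambda$ therefore depends only on $(x_1,x_2)$. By its symmetry, it also depends only on $(x_1,x_3)$. Since $K\ge4$, the local coordinates include $x_1,x_2,x_3$, and so $\Lambda$ has zero derivative in every coordinate except $x_1$. The slices with $x_1$ fixed are connected, and Lemma 6 applies.

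*Polynomials.* It remains to show that a polynomial with $\kappa\equiv0$ is generalized linear. We use the Gordan–Noether extension of Lüroth's theorem (Schinzel, 2000, Chapter 1). It states that if a field $\mathbb L$ with $\Bbbk\subset\mathbb L\subseteq\Bbbk(y_1,\dots,y_n)$ has transcendence degree one over $\Bbbk$ and contains a nonconstant polynomial, then $\mathbb L=\Bbbk(p)$ for some polynomial $p$.

Take $\Bbbk=\mathbb R(x_1,x_2)$ and $y=(x_3,\dots,x_K)$. The gradients of $r$ and $h$ in $y$ are parallel. By the Jacobian criterion, $\Bbbk(r,h)$ has transcendence degree one. Thus $r=P(p)$ and $h=Q(p)$ for some $p\in\Bbbk[y]$ and $P,Q\in\Bbbk(z)$.

Fix a monomial order, and normalize $p$ to have leading coefficient one and constant term zero. Then $p_1$ and $p_2$ have no constant term, and all their monomials are smaller than the leading monomial of $p$.

For $i=1,2$, the chain rule gives $r_i-P'(p)p_i\in\Bbbk(p)$. Since $r_1=Q(p)r_2$ and $P'(p)\ne0$, we get $p_1-Q(p)p_2\in\Bbbk(p)$. Clearing denominators yields

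$$
\sum_j(\beta_jp_1-\alpha_jp_2-\gamma_j)\,p^j=0,\qquad Q(z)=\frac{\sum_j\alpha_jz^j}{\sum_j\beta_jz^j},
$$

with coefficients in $\Bbbk$. Every bracket must vanish, since otherwise the leading monomial of the last nonzero summand could not cancel. Comparing constant terms gives $\gamma_j=0$, so $\beta_jp_1=\alpha_jp_2$ for all $j$.

If $Q\in\Bbbk$, then $r_1/r_2$ does not depend on $x_3$. Otherwise, two of these linear equations are independent, so $p_1=p_2=0$. In that case, $r_3/r_4=p_3/p_4$ does not depend on $x_1$. In both cases, symmetry shows that $r_i/r_j=h(x_i,x_j)$ for all $i\ne j$.

Setting $x_3=0$ in $r_1/r_2=(r_1/r_3)/(r_2/r_3)$ gives $h(u,v)=h(u,0)/h(v,0)$. Let $\phi'(u)=h(u,0)>0$. The gradient of $\sum_i\phi(x_i)$ is parallel to that of $r$, so this sum is constant on each connected set $L_\theta$. Hence it equals $G(r(x))$ for some $G$. The identity $G(r(v,\dots,v))=K\phi(v)$ shows that $G$ is smooth with positive derivative. ∎

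## Appendix C. Proof of the Problem-Independent Upper Bound

We prove Lemma 5. Extend $G$ to $\mathbb R$ so that $0<a\le G'\le b$ and $|G''|\le b$. Write $L(S)=G(f_\mu(S))$ and $N=|\mathcal S|\le m^K$.

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). For every finite family of vectors $v_S\in\mathbb R^p$, it gives a distribution $\pi$ on at most $p^2$ of them with two properties. The range of $Q=\sum_A\pi_Av_Av_A^\top$ is the span of the family, and $v_S^\top Q^+v_S\le p$ for all its members.

In phase $\ell\ge1$, put $\epsilon=2^{-\ell}$ and compute $\pi$ for the surviving actions. Play each $A$ in its support $\lceil n\pi_A\rceil$ times, with $n$ specified below. From the new empirical means $\bar Y_A$, form

$$
\hat L(S)=\sum_A\pi_A\,(v_S^\top Q^+v_A)\,G(\bar Y_A).
$$

Replacing each $G(\bar Y_A)$ by $L(A)$ would give exactly $L(S)$.

Taylor's theorem gives $|\mathbb E\,G(\bar Y_A)-L(A)|\le b/(2n\pi_A)$. Since $|v_S^\top Q^+v_A|\le p$, the bias of $\hat L(S)$ is at most $bp^3/(2n)$. As a function of the standardized Gaussian errors, $\hat L(S)$ has squared Lipschitz constant at most

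$$
\frac{b^2}n\sum_A\pi_A(v_S^\top Q^+v_A)^2\le\frac{b^2p}n.
$$

Take $n=C(p\epsilon^{-2}\ln(NT)+p^3\epsilon^{-1})$ for a large enough constant $C$. By Gaussian concentration and a union bound, with probability at least $1-1/T$, all estimates in every completed phase have error at most $\epsilon$.

At the end of the phase, eliminate the actions whose estimate is more than $2\epsilon$ below the largest. On the event above, an optimal action always survives, and the actions played in phase $\ell$ have gaps $O(\epsilon)$. That phase costs $O(p\ln(NT)/\epsilon+p^3)$.

Sum this over the phases with $\epsilon\ge\epsilon_0=\sqrt{p\ln(NT)/T}$, of which there are $O(\ln T)$. The remaining rounds cost $O(T\epsilon_0)$, and the failure event costs $O(1)$. ∎

## Appendix D. Tightness of the Higher Rates

### D.1 Proof of Theorem 3

*Upper bounds.* Let $\psi=\sum_{k\le d}c_ke_k/\binom{K-k}{d-k}$, viewed as a function of $d$ variables. Then

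$$
r(\mu_S)=\sum_{U\subseteq S,\ |U|=d}\psi(\mu_U).
$$

The rewards are thus linear in $\binom md$ known features. Lemma 4 with unit weights, together with Lemmas 2 and 5, gives both upper bounds.

*Lower bounds.* By Lemmas 2 and 3, it suffices to find needles of order $d$, width $d$ and every small height.

Work in $\mathbb R[z]/(z^{d+1})$, and let $\ell$ be the linear functional with $\ell(z^k)=c_k$. Then $r(x)=\ell(\prod_i(1+x_iz))$. Fix an interior point $x$ with distinct coordinates, and define $\ell_x(P)=\ell(P\prod_i(1+x_iz))$. Note that $\ell_x(z^d)=c_d\ne0$.

Consider $\omega=z(1+\omega_1z+\dots+\omega_{d-1}z^{d-1})$. For $1\le j<d$, we have

$$
\ell_x(\omega^j)=j\,c_d\,\omega_{d-j}+\text{a polynomial in }\omega_1,\dots,\omega_{d-j-1}.
$$

Solving successively for $j=d-1,\dots,1$ gives real coefficients with $\ell_x(\omega^j)=0$ for all $1\le j<d$. Moreover, $\ell_x(\omega^d)=c_d$.

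Choose $d$ disjoint blocks $B_1,\dots,B_d$ of $d$ coordinates each. The polynomial $A_l=\prod_{i\in B_l}(1+x_iz)$ has $d$ simple real roots. For small $t_l$, the reduction of $A_l(1+t_l\omega)$ modulo $z^{d+1}$ has constant term one and $d$ nearby real roots. It therefore equals $\prod_{i\in B_l}(1+x_i'z)$ for some $x_i'\in(0,1)$. These are the new values of block $l$.

Giving the new values to the blocks in $U\subseteq[d]$ results in the reward

$$
\ell_x\Big(\prod_{l\in U}(1+t_l\omega)\Big)=r(x)+\mathbf 1\{U=[d]\}\,c_d\,t_1\cdots t_d.
$$

The product $c_dt_1\cdots t_d$ takes every sufficiently small positive value. ∎

### D.2 Proof of Theorem 4

**Step 1:** *The upper bound.*

Consider a star of height $\rho$, and write $S_k=U_k\cup\{i_k\}$ with $|U_k|=K-1$. For each set $U$ that occurs, fix an index $l(U)$ with $U_{l(U)}=U$. If $U_k=U$ and $l=l(U)$, then

$$
r(\mu^j_{S_k})-r(\mu^j_{S_l})=E_{jk}-E_{jl}+f_k-f_l=O(\rho).
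$$

By strict monotonicity, $\mu^j_{i_k}-\mu^j_{i_l}=O(\rho)$. Put $w_{jU}=1/r_1(\mu^j_{i_l},\mu^j_U)$, which lies between two positive constants. Uniform continuity of the gradient gives

$$
w_{jU}E_{jk}=\mu^j_{i_k}+\big(w_{jU}E_{jl}-\mu^j_{i_l}\big)-(f_k-f_l)\,w_{jU}+o(\rho).
$$

As a vector in $j$, the main term combines one vector indexed by $i_k$ with two vectors indexed by $U$. Its matrix therefore has rank at most $m+2\binom m{K-1}$. Lemmas 4 and 2 give $D_r(m)=O(m^{K-1})$.

**Step 2:** *A small bump creates a large star.*

Suppose that $r$ is affine, with gradient $g$, on a ball $B$ centered at $x^0$ and contained in $\{0<x_1<\dots<x_K<1\}$. Fix $n$. Take arms $(k,t)$ for $k<K$ and $t\in[n]$, and arms $(K,t)$ for $t\in[(K-1)n]$. There are at most $2Kn$ arms.

For $z\in[n]^{K-1}$, let $|z|=\sum_kz_k$. The action $S_z$ consists of the arms $(k,z_k)$ for $k<K$ and the arm $(K,|z|)$. For $z^*\in[n]^{K-1}\cup\{0\}$ and a small $h>0$, assign the means

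$$
(k,t)\mapsto x_k^0+\frac{h(t-z_k^*)}{g_k}\quad(k<K),\qquad
(K,t)\mapsto x_K^0-\frac{h(t-|z^*|)}{g_K}.
$$

Every action has its mean vector in $B$ and has reward $r(x^0)$. The mean vector of $S_z$ equals $x^0$ exactly when $z=z^*$.

Choose a smooth bump that equals one at $x^0$, has compact support in $B$, and vanishes at the finitely many other mean vectors. Add $\rho$ times this bump, and its permuted copies, to $r$. The new reward has an exact star of size $n^{K-1}$ and height $\rho$, whose base instance is $z^*=0$. The perturbation tends to zero in every $C^k$ norm as $\rho\to0$.

**Step 3:** *Genericity.*

Let $O_{n,j}$ be the interior of the set of rewards in $\mathcal M$ that have a star of size $n^{K-1}$ and height below $1/j$ on $2Kn$ arms. An exact star of height $\rho$ is also a star of height $2\rho/3$ in which all the inequalities are strict. It therefore remains a star under small perturbations of $r$.

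Take any $r\in\mathcal M$ and an interior point $x^0$ with strictly increasing coordinates. Let $r^0$ be the tangent affine function at $x^0$, and let $\chi$ be a compactly supported smooth function that equals one near the origin. Add $\chi((x-x^0)/\tau)(r^0-r)(x)$, and its permuted copies, to $r$. The result is affine near $x^0$ and converges to $r$ in $C^1$ as $\tau\to0$. Step 2 now shows that $O_{n,j}$ is dense.

Every reward in $\bigcap_{n,j}O_{n,j}$ satisfies $s_r(m)\ge\lfloor m/(2K)\rfloor^{K-1}$. Lemma 2 gives $D_r(m)=\Omega(m^{K-1})$.

**Step 4:** *Smooth examples near the linear reward.*

Start from the linear reward, and apply Step 2 in infinitely many disjoint balls, using each value of $n$ infinitely often. Let the heights decrease fast enough that the sum of the bumps converges in every $C^k$ norm and is as small as desired in the given norm and in $C^1$. Each star uses mean vectors in its own ball only, so the bumps do not interfere. The resulting reward is smooth and strictly monotone, and it satisfies the same lower bound on $s_r(m)$. ∎
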